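# Off-Policy Trust Region Bounds for Conditional Value at Risk at the Risk-Neutral Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the conditional value at risk (CVaR) of a new policy can be predicted from off-policy data. The bound behind off-policy TRC assumes Gaussian cost returns, and its penalty is quadratic in the horizon $H=1/(1-\gamma)$. We propose a surrogate built from the cumulant generating function of the cost return. Suppose that the policies mix in $\tau$ steps and that the return has variance of order $H$. For long horizons and nearby policies, the surrogate is within $8\tau^2H\,D(\mu,\pi')D(\pi,\pi')$ of the true CVaR. Here $\mu,\pi,\pi'$ are the behavioral, current and new policies, and $D$ is the maximum total variation distance. The penalty does not depend on the risk level, which may be exponentially small in $H$. Lower bounds show that both the penalty and this exponential range have the optimal order. The usual state-augmented surrogate cannot attain this rate. We also show that the earlier inequality omits a first-order term, and we give a corrected version for every finite model.

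## I. INTRODUCTION

Safe reinforcement learning (RL) seeks high rewards under a limit on accumulated costs. A limit on CVaR controls rare, expensive trajectories that an expectation constraint can overlook. To enforce it during training, a trust region method must predict the CVaR of a policy before running that policy. The error bound of this prediction determines how large a step can be certified as safe.

Kim and Oh [1] make the prediction from a replay buffer. Their main theorem bounds the error by a multiple of $D(\mu,\pi')D(\pi,\pi')$. However, it assumes a Gaussian cost return, which a nonnegative return cannot be unless it is constant. Its coefficient also grows as $H^2$, while the cost limit grows only as $H$. Augmenting the state with the accumulated cost avoids the Gaussian assumption [4], [5], but it creates another distributional shift. The accumulated costs of two policies drift apart even when their states mix immediately.

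We address this shift by predicting changes in the *logarithm* of the moment generating function. In a mixing chain, old costs contribute an approximately common factor, which cancels from these changes. A saddlepoint argument converts the resulting estimate into a CVaR bound without losing a factor $1/\alpha$. Discounting controls the high frequencies, so the return need not have a density and the costs may be integer-valued.

This paper makes three contributions. First, we prove a two-sided off-policy bound for the true CVaR whose penalty has the same order as for the mean. Second, we show that the Gaussian and state-augmented surrogates both fail to attain this order, and we repair the inequality of [1]. Finally, we prove matching lower bounds and show that neither mixing nor a variance condition can be dropped.

## II. RELATED WORK

### A. Risk-Constrained Trust Region Methods

TRC [2], off-policy TRC [1] and SDAC [3] constrain the mean plus a multiple of the standard deviation. CVaR-CPO [5] treats CVaR itself on an augmented state space. Kim et al. [4] prove an exact performance difference identity on that space for spectral risk measures with a fixed dual variable. Tangri and Calliess [6] use augmentation for the second moment and obtain an on-policy violation bound containing a factor $H^2$. The surrogates of [4]–[6] linearize expectations of fixed functions of the return. Section III-C gives the off-policy form of this approach for CVaR, which is our distribution-free baseline.

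### B. Bounds for Expected Returns

The product of two policy distances comes from Meng et al. [8], who extend TRPO [7] to off-policy data. Zhang and Ross [9] and Dai and Gluzman [10] show that mixing removes a horizon factor from risk-neutral bounds. Our estimate for the mean follows their idea. The new point is that the true CVaR admits the same rate, uniformly in the risk level.

### C. Transform Methods

Complex perturbation of transition operators is a classical route to limit theorems for Markov chains [11], [12]. Yu et al. [13] apply such theorems to risk-aware policy evaluation. Lemmas 1 and 2 below are elementary estimates of this kind, and a comparison of complex averages similar to Lemma 1 appears in [14]. The saddlepoint method is due to Daniels [15], and Rogers and Zane [16] apply it to option payoffs. We use these tools to control the *difference* between two transforms, with an error that vanishes whenever either policy distance does.

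## III. BACKGROUND

### A. Safe Reinforcement Learning

Consider a finite constrained Markov decision process (CMDP) with initial distribution $\rho$ and discount factor $\gamma\in[1/2,1)$. Rewards and costs $c_t=C(s_t,a_t,s_{t+1})$ lie in $[0,1]$. Policies are stationary and Markov, and $P_\pi$ is the state transition matrix of $\pi$.

We also run sequences of policies. For example, $\mu^t\pi'\pi^\infty$ uses $\mu$ for $t$ steps, $\pi'$ once, and $\pi$ afterwards. The cost return of a policy or sequence $\beta$ is $C_\beta=\sum_t\gamma^tc_t$, and $J_C(\beta)=\mathbb E C_\beta$. For a tail probability $\alpha\in(0,1)$, CVaR is [17]
$$\mathrm{CVaR}_\alpha(X)=\min_{\nu\in\mathbb R}\{\nu+\mathbb E(X-\nu)_+/\alpha\}.\tag{1}$$
The goal is to maximize the expected reward return $J(\pi)$ subject to $\mathrm{CVaR}_\alpha(C_\pi)\le dH$.

Let $D(\mu,\pi)=\max_sD_{\rm TV}(\mu(\cdot|s),\pi(\cdot|s))$, and write
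$$D_\mu=D(\mu,\pi'),\qquad D_\pi=D(\pi,\pi'),\qquad \Delta=D_\mu D_\pi.$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### B. Gaussian Surrogate

Let $A_C^\pi$ be the cost advantage, and let $A_S^\pi(s,a)=\mathbb E[C_\pi^2|s_0=s,a_0=a]-\mathbb E[C_\pi^2|s_0=s]$. With $s_t$ generated by $\mu$ and $a\sim\pi'(\cdot|s_t)$, the surrogates of [1] are
$$\begin{aligned}J_C^{\mu,\pi}(\pi')&=J_C(\pi)+\textstyle\sum_t\gamma^t\,\mathbb E A_C^\pi(s_t,a),\\ J_S^{\mu,\pi}(\pi')&=\mathbb EC_\pi^2+\textstyle\sum_t\gamma^{2t}\,\mathbb E A_S^\pi(s_t,a).\end{aligned}\tag{2}$$
Put $k_\alpha=\phi(\Phi^{-1}(\alpha))/\alpha$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. In [1], CVaR is replaced by $F_\alpha(\pi)=J_C(\pi)+k_\alpha\sqrt{\operatorname{Var}C_\pi}$. Theorem 1 of [1] asserts that
$$F_\alpha(\pi')\le J_C^{\mu,\pi}+k_\alpha\sqrt{J_S^{\mu,\pi}-(J_C^{\mu,\pi})^2}+(4\gamma\epsilon_CH^2+k_\alpha\epsilon_{\rm CVaR})\Delta.\tag{3}$$
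Here $\epsilon_C=\max|A_C^\pi|$, and the coefficient $\epsilon_{\rm CVaR}$ stays bounded as $\pi'\to\pi$ when $\operatorname{Var}C_\pi>0$.

### C. Additive Surrogate

Let $U_\beta(\nu)=\mathbb E(C_\beta-\nu)_+$. Applying the construction of [8] to the identity of [4] gives
$$U^+=U_\pi+\sum_{t\ge0}\big(U_{\mu^t\pi'\pi^\infty}-U_{\mu^t\pi^\infty}\big).\tag{4}$$
We call $\min_\nu\{\nu+U^+(\nu)/\alpha\}$ the *additive surrogate*.

For $\mu=\pi'$, (4) telescopes to $U_{\pi'}$. Given the history up to $s_t$, its $t$th term is at most $\gamma^tHD_\pi$ in absolute value. The laws of that history under $\mu$ and $\pi'$ differ by at most $tD_\mu$ in total variation. Hence the additive surrogate has error at most $2H^3\Delta/\alpha$ in every CMDP.

## IV. PROPOSED METHOD

Our aim is to reduce this error to order $H\Delta$ using the same information. We define the surrogate, state its error bound, and then derive a safe update.

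### A. Surrogate Functions

For complex $z$, let $M_\beta(z)=\mathbb Ee^{zC_\beta}$ and $K_\beta=\log M_\beta$. Logarithms of functions of $z$ are always the continuous branches vanishing at $z=0$. A distributional critic on the original state space supplies $M^\pi(s,a;z)=\mathbb E[e^{zC_\pi}|s_0=s,a_0=a]$. Then
$$M_{\mu^t\pi'\pi^\infty}(z)=\mathbb E_\mu\Big[e^{z\sum_{k<t}\gamma^kc_k}\sum_a\pi'(a|s_t)M^\pi(s_t,a;\gamma^tz)\Big].$$
This expression is linear in $\pi'$ and needs only the critic and trajectories of $\mu$. Define
$$\begin{aligned}\overline K&=K_\pi+\textstyle\sum_{t\ge0}\big(K_{\mu^t\pi'\pi^\infty}-K_{\mu^t\pi^\infty}\big),\\ M^+&=M_\pi+\textstyle\sum_{t\ge0}\big(M_{\mu^t\pi'\pi^\infty}-M_{\mu^t\pi^\infty}\big).\end{aligned}\tag{5}$$
Note that $\overline K'(0)=J_C^{\mu,\pi}(\pi')$.

We use $\overline K$ near the origin, where the logarithms will be shown to exist, and $M^+$ elsewhere. Fix a cutoff $r>0$. Let $\Gamma_0$ be the right half of the circle $|z|=r$, and let $\Gamma_1=\{i\xi:|\xi|\ge r\}$, both oriented upwards. Set
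$$\mathcal I_j[f](\nu)=\frac1{2\pi i}\int_{\Gamma_j}f(z)e^{-z\nu}\frac{dz}{z^2},\qquad j=0,1.$$
By the residue theorem, the integral of $e^{zx}/(2\pi iz^2)$ over $\Gamma_0\cup\Gamma_1$ is $x_+$ for real $x$. Thus $U_\beta=\mathcal I_0[M_\beta]+\mathcal I_1[M_\beta]$. The proposed surrogate is
$$\overline{\mathrm{CVaR}}_\alpha(\pi')=\min_{\nu\in\mathbb R}\Big\{\nu+\frac{\mathcal I_0[e^{\overline K}](\nu)+\mathcal I_1[M^+](\nu)}{\alpha}\Big\}.\tag{6}$$
Both integrals are real by conjugate symmetry.

### B. Error Bound

A positive integer $\tau$ is a *mixing time* of a policy $\beta$ if any two rows of $P_\beta^\tau$ are within total variation distance $1/4$. The policy is *$(\tau,\sigma)$-regular* if, in addition, $\operatorname{Var}C_\beta\ge\sigma^2H$ with $\sigma>0$. Throughout, $B$ denotes a sufficiently large absolute constant.

**Theorem 1.** *Let $\mu,\pi,\pi'$ be $(\tau,\sigma)$-regular, and suppose that*
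$$B\sqrt{\frac{\log(H/\alpha)}{\sigma^2H}}\le r\le\frac{\sigma^2}{B\tau^2},\qquad \Delta\le\frac{\sigma^2}{B\tau^3}.\tag{7}$$
*Then (6) is well defined, and*
$$\big|\overline{\mathrm{CVaR}}_\alpha(\pi')-\mathrm{CVaR}_\alpha(C_{\pi'})\big|\le 8\tau^2H\,D(\mu,\pi')D(\pi,\pi').\tag{8}$$
*More precisely, the risk-neutral error $b=J_C^{\mu,\pi}(\pi')-J_C(\pi')$ satisfies $|b|\le7\tau^2H\Delta$, and*
$$\big|\overline{\mathrm{CVaR}}_\alpha(\pi')-\mathrm{CVaR}_\alpha(C_{\pi'})-b\big|\le\frac{B\tau^3}{\sigma}\sqrt{H\log(2/\alpha)}\;\Delta.\tag{9}$$

Appendix B contains the proof. A suitable cutoff exists whenever $\log(H/\alpha)\le\sigma^6H/(B\tau)^4$. For fixed $\tau,\sigma$ and large $H$, the theorem therefore covers all $\alpha\ge e^{-cH}$, for some $c=c(\tau,\sigma)>0$. At a fixed risk level, (9) shows that replacing the mean by CVaR adds only an error of order $\sqrt H\Delta$. No constant depends on the number of states or actions.

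If the condition on $\Delta$ fails, clipping (6) to $[0,H]$ gives an error of at most $H\le B\tau^3\sigma^{-2}H\Delta$. Thus the order $H\Delta$ holds at all policy distances. Integrating (8) over risk levels in $[\alpha,1)$ gives the same bound for every mixture of the corresponding CVaRs.

**Remark 1.** Inside a trust region, regularity need only be known for $\pi$. If $\pi$ is $(\tau,\sigma)$-regular and $D(\beta,\pi)\le\sigma^2/(B\tau^2)$, then $\beta$ is $(2\tau,\sigma/2)$-regular.

The function $\overline K$ also gives a replacement for (3) that needs no regularity.

**Theorem 2.** *Let $\mu,\pi,\pi'$ be arbitrary policies. Take $\tau=H$, or let $\tau$ be a common mixing time. For every $n\ge1$,*
$$|\overline K^{(n)}(0)-K_{\pi'}^{(n)}(0)|\le n!\,(B\tau)^{n+1}H\Delta.$$
*In particular, if $\operatorname{Var}C_{\pi'}>0$, then*
$$\Big|F_\alpha(\pi')-\overline K'(0)-k_\alpha\sqrt{(\overline K''(0))_+}\Big|\le(B\tau)^2\Big(1+\frac{2k_\alpha B\tau}{\sqrt{\operatorname{Var}C_{\pi'}}}\Big)H\Delta.$$

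Theorem 2 and Remark 1 are proved in Appendix C.

### C. Policy Update

Define $J^{\mu,\pi}$ as in (2), with rewards in place of costs. Among regular policies satisfying (7), consider
$$\underset{\pi'}{\text{maximize}}\ \ J^{\mu,\pi}(\pi')-7\tau^2H\Delta\qquad\text{s.t.}\quad\overline{\mathrm{CVaR}}_\alpha(\pi')/H+8\tau^2\Delta\le d.$$
If $\pi$ is safe, then $\pi'=\pi$ is feasible and has objective value $J(\pi)$. By (8), every feasible policy satisfies the true CVaR constraint. The bound on $b$ applies equally to rewards, so an objective value of at least $J(\pi)$ implies $J(\pi')\ge J(\pi)$. The safety margin $8\tau^2\Delta$ depends on neither $\gamma$ nor $\alpha$.

## V. COMPARISONS AND LOWER BOUNDS

This section settles two questions. **1)** Could a sharper analysis of an existing surrogate give (8)? **2)** Could another surrogate improve the rate or dispense with the assumptions?

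### A. Comparison with Baselines

Take one state and two actions, with costs $0$ and $1$. Identify a policy with its probability of choosing the costly action. Every policy in $[1/4,3/4]$ is $(1,1/4)$-regular.

**Proposition 1.** *Fix $\alpha\in(0,1)$ and let $\pi=1/2$.*

1. *For $\mu=\pi$ and $\pi'=1/2+\delta$, inequality (3) fails for all sufficiently small $\delta>0$.*
2. *As $H\to\infty$, there are $\mu,\pi'$ with $\Delta=\Theta(1/H)$ for which the additive surrogate underestimates $\mathrm{CVaR}_\alpha(C_{\pi'})$ by at least $c_\alpha H^{3/2}\Delta$, where $c_\alpha>0$. This also holds if $\nu$ is kept at an optimal threshold for $\pi$.*

Appendix D gives the calculations. In the second example, the additive surrogate is too optimistic by at least order $\sqrt H$, whereas (8) is $O(1)$.

### B. Optimality and the Role of the Assumptions

Call an estimate *local* if it depends on the cost function only through the laws of the state, action and cost trajectories of $\mu^t\pi^\infty$ and $\mu^t\pi'\pi^\infty$, for $t\ge0$. The estimates built from (2), (4) and (6) are all local.

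**Theorem 3.** *Let $\tau\ge10$ be an integer, $H\ge\tau$, and $\delta_1,\delta_2\in(0,1/\tau]$. Fix a local estimate of $\mathrm{CVaR}_\alpha(C_{\pi'})$. For each statement below, there is an instance with $D_\mu=\delta_1$, $D_\pi=\delta_2$ and common mixing time $\tau$ for which it holds.*

1. *The policies are $(\tau,1/6)$-regular, and the error is $\gtrsim\tau^2H\Delta$.*
2. *Provided $\alpha\le e^{-3H}\Delta$, the policies are $(\tau,1/6)$-regular, and the error is at least $H/8$.*
3. *Provided $\delta_2\le\alpha/(3H)$, and with no variance condition, the error is $\gtrsim\tau^2H\Delta/\alpha$.*

The construction is in Appendix E. Part 1 matches (8) up to an absolute constant. With $\tau=\lfloor H\rfloor$, it also shows that an error of order $H^3\Delta$ is unavoidable without fast mixing. Part 2, with $\Delta=e^{-H}$, excludes every coefficient polynomial in $H$ once $\alpha\le e^{-4H}$. Part 3 shows that the factor $1/\alpha$ returns without the variance condition.

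## VI. CONCLUSIONS

For mixing policies with nondegenerate cost fluctuations, the true CVaR can be predicted off-policy at the same worst-case rate as the mean, down to exponentially small tail probabilities. This rate is optimal among local estimates. As in [1], the analysis uses exact critics and expectations, so sampling error is not covered. The constant $B$ has not been optimized, and Theorem 1 is a long-horizon result.

## APPENDIX

For a complex function $X$, write $\operatorname{osc}X=\sup|X(\omega)-X(\omega')|$. Norms are supremum norms or the induced operator norms. Constants hidden by $\lesssim$ do not depend on $B$.

### A. Preliminary

Let $P$ be a probability measure and let $\operatorname{osc}X\le1/10$. For every $\omega$, we have $|\mathbb E_Pe^{X-X(\omega)}-1|\le e^{1/10}-1<1/9$. Hence $\mathbb E_Pe^X\ne0$ and
$$\big|e^X/\mathbb E_Pe^X-1\big|\le1/8.\tag{10}$$
Using the principal logarithm, define $\Lambda_P(X)=X(\omega_0)+\operatorname{Log}\mathbb E_Pe^{X-X(\omega_0)}$. This value does not depend on $\omega_0$.

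**Lemma 1.** *Let $X,Y$ have oscillation at most $1/10$. Put $w=X-Y$ and $G(P)=\Lambda_P(X)-\Lambda_P(Y)$. Then*

*(a) $|G(P)-\mathbb E_Pw|\le\frac18\operatorname{osc}w$;*

*(b) $|G(P)-G(Q)|\le3D_{\rm TV}(P,Q)\operatorname{osc}w$.*

*Proof.* We have $G(P)=\int_0^1\mathbb E_P[fw]\,du$, where $f=e^{Y+uw}/\mathbb E_Pe^{Y+uw}$. Since $\mathbb E_P[fw]-\mathbb E_Pw=\mathbb E_P[(f-1)(w-w(\omega_0))]$, (10) gives (a).

For (b), replace $P$ by $P_v=Q+v(P-Q)$, also in the definition of $f$. Then
$$\partial_v\mathbb E_{P_v}[fw]=\int f\,\big(w-\mathbb E_{P_v}[fw]\big)\,d(P-Q).$$
The integrand has modulus at most $(9/8)^2\operatorname{osc}w$, and $2(9/8)^2<3$. ∎

For the rest of this subsection, let $\tau$ be a common mixing time of $\mu,\pi,\pi'$. Put $m=4\tau$ and $r_0=1/(35m)$. A sequence of these policies is *admissible* if it consists of at most four constant runs. Any $m$ consecutive steps then include $\tau$ consecutive steps of one policy. Thus each $m$-step transition matrix contracts oscillations by a factor $1/4$.

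For a given sequence and a given $z$, define
$$T_kf(s)=\mathbb E\big[e^{z\gamma^kc_k}f(s_{k+1})\,\big|\,s_k=s\big],\qquad T_{j,t}=T_j\cdots T_{t-1},$$
$$h_t(s)=\mathbb E\big[e^{z\sum_{k\ge t}\gamma^kc_k}\,\big|\,s_t=s\big].$$

**Lemma 2.** *For an admissible sequence and $|z|\le r_0$, the following hold.*

*(a) The logarithm $g_t=\log h_t$ exists, and $\operatorname{osc}g_t\le\frac52m\gamma^t|z|$. The moment generating function $\rho h_0$ does not vanish.*

*(b) If $\lambda$ is a state distribution and $\operatorname{osc}g\le1/14$, then $\lambda T_{j,t}e^g\ne0$. If $\operatorname{osc}g\le1/28$, then for every $f$,*
$$|\lambda T_{j,t}(e^gf)|\le60\,|\lambda T_{j,t}e^g|\,\|f\|.$$

*Proof.* Consider a block of $n\le m$ steps starting at time $k$. Let $P_s$ be its path law from state $s$, and let
$$X_g=z\sum_{l=k}^{k+n-1}\gamma^lc_l+g(s_{k+n}).$$
If $\operatorname{osc}g\le1/14$, then $\operatorname{osc}X_g\le1/35+1/14=1/10$. Hence $T_{k,k+n}e^g=e^{\Psi g}$, where $\Psi g(s)=\Lambda_{P_s}(X_g)$. Apply Lemma 1(a) at two starting states, first with $Y=0$ and then with $Y=X_{\tilde g}$, where $\operatorname{osc}\tilde g\le1/14$. For $n=m$, this gives
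$$\operatorname{osc}\Psi g\le\tfrac54m|z|+\tfrac12\operatorname{osc}g,\qquad\operatorname{osc}(\Psi g-\Psi\tilde g)\le\tfrac12\operatorname{osc}(g-\tilde g).\tag{11}$$
For $n<m$, the second inequality holds with $5/4$ in place of $1/2$.

When $\gamma^tH\le m$, Lemma 1(a) applied to the entire future gives $\operatorname{osc}g_t\le\frac52m|z|$. By (11), this bound propagates backwards to every $t$. Shifting the sequence by $t$ steps and replacing $z$ by $\gamma^tz$ supplies the factor $\gamma^t$. Finally, $\rho e^{g_0}\ne0$ because $\operatorname{osc}g_0\le1/14$. This proves (a).

For (b), divide $[j,t)$ into full blocks and an initial block of length less than $m$. By (11), full blocks preserve the condition $\operatorname{osc}g\le1/14$. The initial block, started from $\lambda$, averages $e^X$ with $\operatorname{osc}X\le1/10$. The result is therefore nonzero.

Now let $\operatorname{osc}g\le1/28$, $\|f\|\le1$ and $|\zeta|\le1/60$. Then $g+\operatorname{Log}(1+\zeta f)$ has oscillation at most $1/28+2/59<1/14$. So the affine function $\zeta\mapsto\lambda T_{j,t}(e^g(1+\zeta f))$ has no zero in this disc. This implies the stated inequality. ∎

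**Lemma 3.** *On $|z|\le r_0/2$, the series for $\overline K$ converges uniformly, and $|\overline K-K_{\pi'}|\lesssim\tau H\Delta$.*

*Proof.* Fix the first $j$ policies of an admissible sequence $\beta$. On the convex set where $|z|\le r_0/2$ and $\operatorname{osc}g\le1/28$, let $L(g)$ be the continuous logarithm of $\rho T_{0,j}e^g$ that vanishes at $z=0$, $g=0$. Then $K_\beta=L(g_j)$.

Put $\ell(f)=\rho T_{0,j}(e^gf)/\rho T_{0,j}e^g$. The first two derivatives of $L$ in $g$ are $\ell(w)$ and $\ell(ww')-\ell(w)\ell(w')$. The latter is unchanged when constants are added to $w$ or $w'$. By Lemma 2(b),
$$|L'(g)w|\lesssim\|w\|,\qquad|L''(g)(w,w')|\lesssim\operatorname{osc}w\,\operatorname{osc}w'.\tag{12}$$

*One change of policy.* Suppose that admissible sequences $\beta,\tilde\beta$ differ only at time $t$, where their distance is $D$. Apply Lemma 1(b) to that step with $Y=0$. Together with Lemma 2(a) and (12), it gives
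$$\|g_t-\tilde g_t\|\le3D\cdot\tfrac72m\gamma^t|z|\le\gamma^tD,\qquad|K_\beta-K_{\tilde\beta}|\lesssim\gamma^tD.\tag{13}$$
This proves uniform convergence. Since $M_{(\pi')^t\pi^\infty}\to M_{\pi'}$, the series for $\overline K$ telescopes to $K_{\pi'}$ when $\mu$ is replaced by $\pi'$.

*Two changes of policy.* For $j<t$, consider four sequences indexed by $p,q\in\{0,1\}$. Each uses $\pi'$ before $j$, $\mu$ strictly between $j$ and $t$, and $\pi$ after $t$. At time $j$, it uses $\mu$ if $p=0$ and $\pi'$ if $p=1$. At time $t$, it uses $\pi$ if $q=0$ and $\pi'$ if $q=1$. All four sequences are admissible. Replacing $\mu$ by $\pi'$ one step at a time gives
$$K_{\pi'}-\overline K=\sum_{t}\sum_{j<t}W_{j,t},\qquad W_{j,t}=K^{11}-K^{10}-K^{01}+K^{00}.\tag{14}$$

Set $\omega=2^{-(t-j)/m}\gamma^tD_\pi$. The difference $g_{j+1}^{p1}-g_{j+1}^{p0}$ does not depend on $p$. By (13) at time $t$ and repeated use of (11), its oscillation is $\lesssim\omega$. At time $j$, we obtain
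$$\operatorname{osc}(g_j^{p1}-g_j^{p0})\lesssim\omega,\qquad\|g_j^{1q}-g_j^{0q}\|\le D_\mu,\qquad\|g_j^{11}-g_j^{10}-g_j^{01}+g_j^{00}\|\lesssim D_\mu\omega.$$
These three bounds follow from the short-block form of (11), from (13), and from Lemma 1(b), respectively.

Interpolate the four functions $g_j^{pq}$ bilinearly over $(p,q)\in[0,1]^2$. The interpolant $g$ has oscillation at most $1/28$. By (12),
$$|W_{j,t}|=\Big|\iint\big[L'(g)\,\partial_p\partial_qg+L''(g)(\partial_pg,\partial_qg)\big]\,dp\,dq\Big|\lesssim2^{-(t-j)/m}\gamma^t\Delta.$$
Summation in (14) proves the lemma. ∎

### B. Proof of Theorem 1

We first bound the error of the mean. Let $\bar A(s)=\sum_a\pi'(a|s)A_C^\pi(s,a)$. Telescoping the value function gives $J_C(\pi')-J_C(\pi)=\sum_t\gamma^t\rho P_{\pi'}^t\bar A$, so
$$b=\sum_t\gamma^t(\rho P_\mu^t-\rho P_{\pi'}^t)\bar A.$$
Since $\sum_k4^{-\lfloor k/\tau\rfloor}=4\tau/3$, the cost value function of $\pi$ has oscillation at most $4\tau/3$. Its action-value function then has oscillation at most $7\tau/3$, and $\|\bar A\|\le7\tau D_\pi/3$. The identity $P_{\pi'}^t-P_\mu^t=\sum_{j<t}P_{\pi'}^j(P_{\pi'}-P_\mu)P_\mu^{t-1-j}$ gives $D_{\rm TV}(\rho P_\mu^t,\rho P_{\pi'}^t)\le4\tau D_\mu/3$. Therefore
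$$|b|\le\tfrac{56}{9}\tau^2H\Delta\le7\tau^2H\Delta.\tag{15}$$

Next, let $\beta\in\{\mu,\pi,\pi'\}$ and $v_\beta=\operatorname{Var}C_\beta=K_\beta''(0)$. On $|z|\le r_0$, we have $\operatorname{Re}K_\beta\le Hr_0$. The Borel–Carathéodory inequality gives $|K_\beta|\le2Hr_0$ on $|z|\le r_0/2$. Cauchy's estimates then give $|K_\beta''|\lesssim\tau H$ and $|K_\beta'''|\lesssim\tau^2H$ on $|z|\le r_0/4$. Using (7) and $\sigma^2H\le v_\beta\le H^2$, we conclude for large $B$ that
$$\sigma^2\lesssim\tau,\qquad\frac1H\le r\le\frac{r_0}{8},\qquad|K_\beta''(z)-v_\beta|\le\frac{v_\beta}{20}\quad\text{for }|z|\le r.\tag{16}$$

The next two lemmas control the two parts of the contour.

**Lemma 4.** *Under the hypotheses of Theorem 1, the function $U_1=\mathcal I_1[M_{\pi'}]$ is bounded and $(\alpha/H)$-Lipschitz. Moreover, $\|\mathcal I_1[M^+]-U_1\|\le\alpha\Delta$.*

*Proof.* Fix $z=i\xi$ with $|\xi|\ge r$. Every $T_k$ and $h_k$ now has norm at most one. Let $n=\lceil H\rceil$, so that $1/8\le\gamma^n\le1/e$. Let $k_0$ be the first time with $\gamma^{k_0}|\xi|\le r$. Consider the three blocks of length $n$ starting at $k=k_0$, $k_0+n$ and $k_0+2n$. For each of them, $\theta=\gamma^k\xi$ satisfies $r/128\le|\theta|\le r$.

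Suppose that such a block uses a single policy $\beta\in\{\mu,\pi,\pi'\}$. Its operator is $T_{0,n}$ for $\beta^\infty$ at the parameter $i\theta$. At that parameter,
$$T_{0,n}e^{g_n}=e^{g_0},\qquad\rho e^{g_0}=M_\beta(i\theta),\qquad\rho e^{g_n}=M_\beta(i\gamma^n\theta).$$
Lemma 2(b) gives $|T_{0,n}f(s)|\le60|e^{g_0(s)}|\,\|e^{-g_n}f\|$. By (16), the function $y\mapsto\operatorname{Re}K_\beta(iy)$ has second derivative at most $-v_\beta/2$ on $[-r,r]$. Its first derivative vanishes at zero. Together with (10), these facts yield
$$\|T_{0,n}\|\lesssim\Big|\frac{M_\beta(i\theta)}{M_\beta(i\gamma^n\theta)}\Big|\le e^{-v_\beta\theta^2(1-\gamma^{2n})/4}\le\eta:=(\alpha/H)^{cB^2},\tag{17}$$
where $c>0$ is absolute and the last step uses (7). In particular, $|M_{\pi'}(i\xi)|\lesssim\eta$.

Return to the parameter $i\xi$, and indicate policies by superscripts. The telescoping used in (14) gives
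$$M_{\pi'}-M^+=\sum_t\sum_{j<t}\rho\,T_{0,j}^{\pi'}\,(T_j^{\pi'}-T_j^\mu)\,T_{j+1,t}^\mu\,(T_t^{\pi'}-T_t^\pi)\,h_{t+1}^\pi.$$
We have $\|T_j^{\pi'}-T_j^\mu\|\le2D_\mu$ and $\|T_t^{\pi'}-T_t^\pi\|\le2D_\pi$. One of the three blocks contains neither $j$ nor $t$, so it uses a single policy. Its operator is a factor of the summand, possibly inside $h_{t+1}^\pi$. By (17), the summand has modulus $\lesssim\eta\Delta$.

The summand also has modulus $\lesssim\gamma^t|\xi|H\Delta$, because
$$(T_t^{\pi'}-T_t^\pi)h_{t+1}^\pi(s)=\sum_a(\pi'-\pi)(a|s)\big(M^\pi(s,a;i\gamma^t\xi)-1\big).$$
Take the geometric mean of these two bounds and use $\sum_tt\gamma^{t/2}\lesssim H^2$. This gives
$$|M_{\pi'}(i\xi)-M^+(i\xi)|\lesssim H^{5/2}\sqrt{\eta|\xi|}\;\Delta.$$
Integrating against $\xi^{-2}$ and using $r\ge1/H$, we obtain
$$\|\mathcal I_1[M^+]-U_1\|\lesssim H^3\sqrt\eta\,\Delta,\qquad\|U_1\|\lesssim H\eta.$$
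Since $\alpha/H\le1/2$, for large $B$ these norms are at most $\alpha\Delta$ and $\alpha^2/(4H^2)$, respectively.

It remains to prove the Lipschitz bound. Moving $\Gamma_0$ to the imaginary axis gives
$$\big|\mathcal I_0[M_{\pi'}]''(\nu)\big|=\frac1{2\pi}\Big|\int_{-r}^rM_{\pi'}(i\xi)e^{-i\xi\nu}d\xi\Big|\le1.$$
As $U_{\pi'}$ is convex, so is $U_1(\nu)+\nu^2/2$. Any one-sided derivative $p$ of $U_1$ at $\nu$ therefore satisfies $U_1(\nu+y)\ge U_1(\nu)+py-y^2/2$ for all $y$. Taking $y=p$ gives $p^2\le4\|U_1\|\le(\alpha/H)^2$. ∎

**Lemma 5.** *Let $R$ exceed a sufficiently large absolute constant, and let $e^{-R^2/60}\le\alpha<1$. Suppose that $\kappa_0,\kappa_1$ are analytic on $|z|\le R$, real on the real axis, and satisfy*
$$\kappa_j(0)=\kappa_j'(0)=0,\qquad|\kappa_j''-1|\le1/10,\qquad|\kappa_1''-\kappa_0''|\le\epsilon.$$
*Let $u:\mathbb R\to\mathbb R$ be bounded and $\alpha$-Lipschitz. Using cutoff $R$, define*
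$$\mathcal G(\kappa)=\min_\nu\big\{\nu+(\mathcal I_0[e^\kappa](\nu)+u(\nu))/\alpha\big\}.$$
*Then $|\mathcal G(\kappa_1)-\mathcal G(\kappa_0)|\lesssim\epsilon\sqrt{\log(2/\alpha)}$.*

*Proof.* For $\lambda\in[0,1]$, put $\kappa=(1-\lambda)\kappa_0+\lambda\kappa_1$ and $U=\mathcal I_0[e^\kappa]$. For $\nu\ge0$, $U(\nu)$ is bounded. For $\nu\le0$, moving to the left semicircle picks up the residue $-\nu$ and leaves a bounded integral. Thus the objective equals $\nu+(-\nu)_+/\alpha$ plus a function bounded uniformly in $(\lambda,\nu)$.

It follows that minimizers exist and lie in a fixed compact set. Hence $\mathcal G(\kappa)$ is Lipschitz in $\lambda$. Wherever it is differentiable, its derivative equals $\partial_\lambda U(\nu)/\alpha$ at any minimizer $\nu$. It suffices to prove that every minimizer satisfies
$$|\partial_\lambda U(\nu)|\lesssim\epsilon\alpha\sqrt{\log(2/\alpha)}.\tag{18}$$

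The functions $-U'$, $U''$ and $\partial_\lambda U$ are the integrals over $\Gamma_0$ of $e^{\kappa(z)-z\nu}/(2\pi i)$ multiplied by $1/z$, $1$ and $(\kappa_1-\kappa_0)/z^2$, respectively. The last multiplier is analytic and has modulus at most $\epsilon/2$.

Choose a real $x$ with $|x|\le R/3$ and $x\nu\ge0$. Deform $\Gamma_0$ into the vertical chord $\operatorname{Re}z=x$ and the two short arcs joining it to $\pm iR$. This is allowed for the last two integrals, and for the first when $x>0$. On the arcs,
$$\operatorname{Re}(\kappa(z)-z\nu)\le x^2-R^2/2+R^2/20\le-R^2/3.\tag{19}$$
On the chord,
$$|\kappa(x+iy)-\kappa(x)-iy\kappa'(x)+y^2/2|\le y^2/20.\tag{20}$$

*Distant thresholds.* If $|\nu|\ge R/5$, take $x=\operatorname{sgn}(\nu)R/5$. Then $\kappa(x)-x\nu\le0.55x^2-x^2=-0.018R^2$. Since $0.018>1/60$ and $R$ is large, (19) and (20) give
$$|\partial_\lambda U(\nu)|\le\epsilon\alpha\quad(|\nu|\ge R/5),\qquad|U'(R/4)|\le\alpha.\tag{21}$$

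*Central thresholds.* If $|\nu|\le R/4$, take the real $x$ with $\kappa'(x)=\nu$. It has the sign of $\nu$ and satisfies $|\nu|/1.1\le|x|\le|\nu|/0.9<R/3$. Put $I(\nu)=x\nu-\kappa(x)$. Then $I(0)=0$ and $I'(\nu)=x$, so
$$\nu^2/2.2\le I(\nu)\le\nu^2/1.8\le R^2/28.$$
By (19), the arcs contribute a negligible fraction of $e^{-I(\nu)}$ to $U''$. By (20), the integrand on the chord, divided by $e^{-I(\nu)}$, differs from $e^{-y^2/2}$ in $L^1$ by at most
$$\int_{\mathbb R}e^{-y^2/2}(e^{y^2/20}-1)\,dy<0.06\sqrt{2\pi}.$$
The chord includes all $|y|\le R/2$. Consequently,
$$U''(\nu)\gtrsim e^{-I(\nu)},\qquad|\partial_\lambda U(\nu)|\lesssim\epsilon e^{-I(\nu)}\qquad(|\nu|\le R/4).\tag{22}$$

*Minimizers.* By (21), we need only consider a minimizer with $|\nu|<R/5$. Comparing it with slightly larger thresholds and using the Lipschitz bound on $u$ gives $-U'(\nu)\le2\alpha$. The interval $[\nu,\nu+1/(1+|\nu|)]$ lies in $[-R/4,R/4]$, and $I$ varies by at most $2$ on it. By (21) and (22),
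$$3\alpha\ge U'(R/4)-U'(\nu)=\int_\nu^{R/4}U''\gtrsim\frac{e^{-I(\nu)}}{1+|\nu|}.$$
If $I(\nu)\ge\log(1/\alpha)$, then $e^{-I(\nu)}\le\alpha$. Otherwise $\nu^2\le2.2\log(1/\alpha)$, and the last display gives $e^{-I(\nu)}\lesssim\alpha\sqrt{\log(2/\alpha)}$. In both cases, (22) implies (18). ∎

*Proof of Theorem 1.* Lemmas 3 and 4 show that the integrals in (6) exist. The minimum is attained by the argument at the start of the proof of Lemma 5. Write $J_0=J_C(\pi')$ and $v=v_{\pi'}$, and set
$$\kappa_0(z)=K_{\pi'}\Big(\frac z{\sqrt v}\Big)-\frac{J_0z}{\sqrt v},\qquad\kappa_1(z)=\overline K\Big(\frac z{\sqrt v}\Big)-\frac{(J_0+b)z}{\sqrt v},$$
$$R=r\sqrt v,\qquad u(\nu)=U_1(J_0+\sqrt v\,\nu)/\sqrt v.$$
Condition (7) gives $R\ge B\sqrt{\log(H/\alpha)}$, and (16) gives $|\kappa_0''-1|\le1/20$. By Lemma 3 and Cauchy's estimate,
$$\epsilon:=\max_{|z|\le R}|\kappa_1''-\kappa_0''|\lesssim\tau^3H\Delta/v\le1/B.$$
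For large $B$, all hypotheses of Lemma 5 therefore hold.

Substituting the threshold $J_0+\sqrt v\,\nu$ in (1) gives
$$\mathrm{CVaR}_\alpha(C_{\pi'})=J_0+\sqrt v\,\mathcal G(\kappa_0).$$
Substitute $J_0+b+\sqrt v\,\nu$ in (6). Lemma 4 and (15) give
$$\big|\overline{\mathrm{CVaR}}_\alpha(\pi')-J_0-b-\sqrt v\,\mathcal G(\kappa_1)\big|\le\Delta+|b|/H\le8\tau^2\Delta.$$
By Lemma 5, the left side of (9) is
$$\lesssim\frac{\tau^3H\Delta}{\sqrt v}\sqrt{\log(2/\alpha)}+\tau^2\Delta\lesssim\frac{\tau^3}{\sigma}\sqrt{H\log(2/\alpha)}\,\Delta,$$
where we used $v\ge\sigma^2H$ and $\sigma^2\lesssim\tau$. This proves (9).

Finally, $H\ge2$ and (7) imply $\sqrt{\log(2/\alpha)}\le\sigma^3\sqrt H/(B\tau)^2$. The right side of (9) is thus at most $\tau\sigma^2H\Delta/B\le\tau^2H\Delta$. Adding (15) proves (8). ∎

### C. Proofs of Theorem 2 and Remark 1

We first show that Lemma 3 holds without mixing when $\tau=H$ and $r_0=1/(140H)$. For $|z|\le r_0$, Lemma 1 applies to entire trajectories, so all the logarithms exist.

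Let $g_t^1$ and $g_t^0$ correspond to using $\pi'$ and $\pi$, respectively, at time $t$, followed by $\pi$. Lemma 1 gives
$$\operatorname{osc}g_t^q\le\tfrac54\gamma^tH|z|,\qquad\|g_t^1-g_t^0\|\le\gamma^tD_\pi.$$
The functions $X^q=z\sum_{k<t}\gamma^kc_k+g_t^q(s_t)$ have oscillation at most $1/10$. The $t$th term of $\overline K$ is $\Lambda_P(X^1)-\Lambda_P(X^0)$, where $P$ is the law of the history under $\mu$. Lemma 1(a) gives uniform convergence of the series.

Replacing $P$ by the law under $\pi'$ gives the telescoping series for $K_{\pi'}$. The two laws are within $tD_\mu$ in total variation. By Lemma 1(b),
$$|\overline K-K_{\pi'}|\le\sum_t6t\gamma^t\Delta\le6H^2\Delta.$$

For either choice of $\tau$, Cauchy's estimate on the circle of radius $1/(280\tau)$ now proves the first assertion of Theorem 2. The second follows from the cases $n=1,2$ and the inequality $|\sqrt{x_+}-\sqrt v|\le|x-v|/\sqrt v$. ∎

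For Remark 1, $\sigma^2\lesssim\tau$ implies $D(\beta,\pi)\le1/(8\tau)$ when $B$ is large. Any two rows of $P_\beta^\tau$ are then within $1/4+2/8=1/2$. Hence $2\tau$ is a mixing time of both policies. Summing (13) along the sequences $\beta^t\pi^\infty$ gives $|K_\beta-K_\pi|\lesssim HD(\beta,\pi)$ on $|z|\le1/(560\tau)$. By Cauchy's estimate, the two variances differ by $\lesssim\tau^2HD(\beta,\pi)\le\sigma^2H/B$. Thus $\operatorname{Var}C_\beta\ge\sigma^2H/4$. ∎

### D. Proof of Proposition 1

Let $v=\operatorname{Var}C_\pi=1/(4(1-\gamma^2))$.

*Part 1.* The mean surrogate is exact and equals $H/2+H\delta$. The cost square values of the two actions differ by $1+\gamma H=H$. Hence $J_S^{\mu,\pi}=H^2/4+v+\delta H^2/(1+\gamma)$, and
$$J_S^{\mu,\pi}-(J_C^{\mu,\pi})^2=v-\frac{\gamma H^2}{1+\gamma}\delta-H^2\delta^2.$$
The true variance is $v(1-4\delta^2)$. The surrogate therefore underestimates $F_\alpha(\pi')$ by an amount of order $\delta$, while the remainder in (3) is $O(\delta^2)$.

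The discrepancy comes from Lemma 1 of [1]. The second-moment recursion for $\pi'$ contains the cross term $2\gamma c_tV_C^{\pi'}(s_{t+1})$, where $V_C^{\pi'}$ is the cost value function. The advantage $A_S^\pi$ contains $V_C^\pi$ instead, and the difference is of first order.

*Part 2.* Set $\delta=\sqrt v/H$, $\mu=1/2-\delta$ and $\pi'=1/2+\delta$. Then $\Delta=2\delta^2=\Theta(1/H)$. We use the Berry–Esseen theorem in the following form: a sum of independent $[0,1]$-valued variables with variance $w$ has a standardized distribution function within $O(w^{-1/2})$ of $\Phi$.

An optimal threshold for $\pi$ is a $(1-\alpha)$-quantile. It thus equals $\nu=H/2+\sqrt v\,(x+o(1))$, where $x=\Phi^{-1}(1-\alpha)$. Let $Z_t$ be the return of $\mu^t\pi^\infty$ with step $t$ omitted. The $t$th term of (4) is
$$\delta\,\mathbb E\big[(Z_t+\gamma^t-\nu)_+-(Z_t-\nu)_+\big]\le\delta\gamma^t\,\mathbb P(Z_t>\nu-1).$$
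Uniformly in $t$, $Z_t$ has mean $H/2-\sqrt v(1-\gamma^t)+O(1)$ and variance $v+O(1)$. The last probability is therefore $1-\Phi(x+1-\gamma^t)+o(1)$. Summing over $t$ gives a Riemann sum, so
$$\nu+U^+(\nu)/\alpha\le\mathrm{CVaR}_\alpha(C_\pi)+(\theta+o(1))\sqrt v,\qquad\theta=\frac1\alpha\int_0^1\big(1-\Phi(x+y)\big)dy<1.$$

The standardized returns of $\pi$ and $\pi'$ converge in law to a standard normal and have bounded second moments. Their CVaRs therefore converge to $k_\alpha$. The two means differ by $\sqrt v$, and both variances are $v+O(1)$. Hence
$$\mathrm{CVaR}_\alpha(C_{\pi'})=\mathrm{CVaR}_\alpha(C_\pi)+(1+o(1))\sqrt v.$$
The underestimate is at least $(1-\theta-o(1))\sqrt v$, which has order $H^{3/2}\Delta$. Minimizing over $\nu$ can only increase it. ∎

### E. Proof of Theorem 3

The state consists of a level $x_t\in\{0,1,2\}$, with $x_0=0$, and a fair coin $y_t\in\{0,1\}$ drawn independently at each step. With probability $2/\tau$, the level resets to $0$. Otherwise, action $1$ raises it by one, up to level $2$, and action $0$ leaves it unchanged. The policies choose action $1$ with the following probabilities.

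| Policy | Level 0 | Level 1 | Level 2 |
|---|---|---|---|
| $\mu$ | $0$ | $\delta_2$ | $0$ |
| $\pi$ | $\delta_1$ | $0$ | $0$ |
| $\pi'$ | $\delta_1$ | $\delta_2$ | $0$ |

Thus $D_\mu=\delta_1$ and $D_\pi=\delta_2$. Coupling the resets and coins shows that $\tau$ is a common mixing time, since $(1-2/\tau)^\tau<1/4$.

Consider two CMDPs, indexed by $\vartheta\in\{0,1\}$, with costs $c_t=(y_t+\vartheta\mathbf 1\{x_t=2\})/2$. The return is $Z+\vartheta Y$, where
$$Z=\tfrac12\sum_t\gamma^ty_t,\qquad Y=\tfrac12\sum_t\gamma^t\mathbf 1\{x_t=2\}$$
are independent. As $\operatorname{Var}Z\ge H/32$, all three policies are $(\tau,1/6)$-regular in both CMDPs.

Neither $\mu^t\pi^\infty$ nor $\mu^t\pi'\pi^\infty$ reaches level $2$. A local estimate therefore takes the same value in both CMDPs. In one of them, its error is at least half the gap between the two true CVaRs of $\pi'$.

From now on, run $\pi'$. A window of $\tau$ steps has no reset with probability at least $1/16$. Given this event, level $2$ is reached from any starting level with probability at least $\binom\tau2\delta_1\delta_2(1-1/\tau)^\tau$. Hence $\mathbb P(x_t=2)\gtrsim\tau^2\Delta$ for $t\ge\tau$. With $n=\lceil2H\rceil$, we have $\gamma^\tau-\gamma^n\ge1/4-e^{-2}$, so
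$$\sum_{t<n}\gamma^t\,\mathbb P(x_t=2)\gtrsim\tau^2H\Delta.\tag{23}$$

*Part 1.* By independence and Jensen's inequality in (1), $\mathrm{CVaR}_\alpha(Z+Y)\ge\mathrm{CVaR}_\alpha(Z)+\mathbb EY$. Now apply (23).

*Part 2.* Consider the event that the first two actions are $1$, and that the first $n$ steps have no reset and all have $y_t=1$. Its probability is at least $4^{-n}\Delta\ge e^{-3H}\Delta\ge\alpha$. On this event, $Z+Y\ge(1-e^{-2})H-1\ge3H/4$. Since $Z\le H/2$, the gap is at least $H/4$.

*Part 3.* Remove the coin from both cost functions, so that the gap is $\mathrm{CVaR}_\alpha(Y)$. Let $E$ be the event that level $2$ is visited before time $n$. Then $\mathbb P(E)\le n\delta_2\le\alpha$. For every $\nu\ge0$,
$$\nu+\mathbb E(Y-\nu)_+/\alpha\ge\nu+\mathbb E[(Y-\nu)\mathbf 1_E]/\alpha\ge\mathbb E[Y\mathbf 1_E]/\alpha.$$
The minimum in (1) is attained at a nonnegative threshold, and (23) gives $\mathbb E[Y\mathbf 1_E]\gtrsim\tau^2H\Delta$. ∎
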